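# The cost of staircasing: Total Variation denoising is dominated by a posterior expectation, but by no non-expansive denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Rudin-Osher-Fatemi (ROF) denoiser creates artificial flat zones, an artifact known as staircasing. We ask whether it can be removed while lowering the mean square error on *every* image, under white Gaussian noise of known variance. We give an explicit correction of ROF that does so. On images with bounded Total Variation per pixel, the gain per pixel is at least a positive (very small) constant that does not depend on the image size. The posterior expectation of some prior achieves the same gain. More generally, any denoiser with bounded method noise can be improved on all images at once by a multiple of the cube of its staircasing probability, and this exponent is optimal. In the opposite direction, no non-expansive denoiser other than ROF is as accurate as ROF on all images, whereas any Lipschitz constant above 1 allows a strict improvement. This threshold holds for every nonzero seminorm regularizer. Finally, the posterior expectation of each log-concave prior loses to ROF, on some image, by a fixed amount per pixel.

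**Keywords:** Image denoising, total variation, staircasing effect, posterior expectation, admissibility, non-expansive operators.

## 1 Introduction

Total Variation (TV) is a standard regularizer for images because it removes oscillations and tolerates edges. In the model of Rudin, Osher and Fatemi [12], a noisy image $v$ with $n$ pixels is replaced by

$$S_{\rm ROF}(v)=\arg\min_u\ \|u-v\|^2+\lambda\,TV(u). \tag{1}$$

When the noise is white and Gaussian with variance $\sigma^2$, this is the Maximum A Posteriori (MAP) estimate for a TV prior.

**The staircasing effect.** The solutions of (1) contain constant regions that persist when the data are perturbed [10]. Louchet and Moisan [8] studied the posterior expectation of the same model, called TV-LSE, and proved two main facts. It is a proximity operator, hence non-expansive, and it almost surely creates no constant region. Their evidence that it gives better images is visual. Its least square optimality refers to images drawn from the TV prior, and says nothing about a given image.

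Two questions remain. Does staircasing cost accuracy, even on the piecewise constant images for which ROF is designed? And can a posterior expectation be better than ROF whatever the true image is?

**Comparing denoisers image by image.** Let $R(u,S)$ be the mean square error of a denoiser $S$ when the true image is $u$, and set

$$\kappa=\frac{\lambda}{\sigma},\qquad \tau(u)=\frac{TV(u)}{n\sigma}.$$

We prove the following for all $\lambda,\sigma>0$, all rectangular grids of size at least $2\times2$, and both usual TV schemes.

- An explicit denoiser $S^+$, free of staircasing, satisfies
$$R(u,S^+)\le R(u,S_{\rm ROF})-c(\kappa)\,e^{-192\tau(u)^2}\sigma^2n\qquad\text{for every }u,$$
with $c(\kappa)>0$. So does the posterior expectation of some possibly improper prior (Theorem 2). This comes from a sharp law valid for all denoisers with bounded method noise (Theorem 1).
- On large enough grids, a denoiser can beat ROF on every image and also nearly match any prescribed competitor on images with bounded $\tau$. The competitor is evaluated at a slightly higher noise level (Theorem 3).
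- An $L$-Lipschitz denoiser that dominates ROF exists if and only if $L>1$ (Theorems 4 and 5). This excludes TV-LSE, TV-Huber, and every model made of the quadratic data term and a convex regularizer.
- For every log-concave prior, there is an image on which ROF beats the posterior expectation by $c'(\kappa)\sigma^2n$, with $c'(\kappa)>0$ (Theorem 6).

The two properties proved in [8] therefore play opposite roles. A denoiser with bounded risk must avoid staircasing if it is to be unimprovable. Non-expansiveness prevents it from improving on ROF everywhere.

**Earlier work.** Sacks [13] and Brown [1] proved that admissible estimators of a Gaussian mean are generalized posterior expectations. The bare fact that ROF is inadmissible follows from this, but with no formula for an improvement and no bound on its size. Shao and Strawderman [14, 15] built explicit local corrections of two truncated estimators, the positive part of a normal observation and the positive-part James-Stein estimator. Our one-dimensional correction is in their spirit. Empirical Bayes and universal denoising methods [7, 16] compete with large classes of rules, but up to a remainder, so they do not give exact domination. Chen, Guntuboyina and Zhang [4] showed that convex penalized estimators cannot be improved everywhere by more than a universal factor.

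Celentano and Montanari [3] proved asymptotic gaps between convex procedures and Bayes estimators under a given prior. Our obstruction holds in fixed dimension and compares two risk functions. It uses the bound on the risk by a distance to the subdifferential, which is central in the work of Oymak and Hassibi [11]. Bayesian comparisons of MAP and posterior expectation can be found in [2, 5], and risk bounds for ROF in [6, 17].

**Outline of the paper.** Section 2 sets the framework and bounds the staircasing probability of ROF from below. In Section 3 we construct the correction and apply it to ROF. Section 4 treats non-expansive denoisers, and Section 5 concludes. Three technical proofs are given in the Appendix.

## 2 From staircasing to risk

### 2.1 Denoisers and posterior expectations

Let $\Omega\subset\mathbb Z^2$ be a rectangle with both sides at least 2, and let $n=|\Omega|$. We set $TV(u)=\sum_{\mathbf x}|Du(\mathbf x)|$, where $Du(\mathbf x)\in\mathbb R^2$ collects the two forward differences and $|\cdot|$ is the $\ell^1$ or the $\ell^2$ norm. Differences that leave $\Omega$ are zero. The Euclidean norm on $\mathbb R^\Omega$ is written $\|\cdot\|$.

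We observe $v=u+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I)$ and $\sigma$ known. A *denoiser* is a Borel map $S:\mathbb R^\Omega\to\mathbb R^\Omega$, and $v-S(v)$ is its *method noise*. Its risk, and its probability of being flat in the direction of a unit vector $a$, are

$$R(u,S)=\mathbb E_u\|S(v)-u\|^2,\qquad p_a(u,S)=\mathbb P_u\big(\langle a,S(v)\rangle=0\big).$$

Staircasing corresponds to the *edge vectors* $a=(\mathbb 1_{\mathbf x}-\mathbb 1_{\mathbf y})/\sqrt2$, one for each pair of neighboring pixels. We say that $T$ *dominates* $S$ if $R(u,T)\le R(u,S)$ for all $u$, with strict inequality for some $u$. Gray levels can be rescaled, so **all proofs are written for $\sigma=1$**, in which case $\lambda=\kappa$.

If $J$ is a seminorm, the set $K=\partial J(0)$ is compact, convex and symmetric. Moreau's decomposition gives

$$S_J(v):=\arg\min_u\ \tfrac12\|u-v\|^2+J(u)=v-P_K(v), \tag{2}$$

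where $P_K$ is the projection on $K$. The map $S_J$ is non-expansive, that is, 1-Lipschitz. ROF is the case $J=\frac\lambda2TV$, for which

$$\forall q\in K,\ \forall\mathbf x\in\Omega,\qquad |q(\mathbf x)|\le J(\mathbb 1_{\mathbf x})\le2\lambda. \tag{3}$$

**Definition 1** *A prior is a nonzero Borel measure $\mu$ on $\mathbb R^\Omega$ such that $Z(v)=\int e^{-\|u-v\|^2/2\sigma^2}\mu(du)$ is finite for all $v$. Its posterior expectation is*

$$S_\mu(v)=\frac1{Z(v)}\int u\,e^{-\|u-v\|^2/2\sigma^2}\mu(du).$$

The differential $dS_\mu=I+\sigma^2\nabla^2\log Z$ is the posterior covariance divided by $\sigma^2$. If $\mu$ is log-concave, then so is $Z$ by Prékopa's theorem, and $S_\mu$ is non-expansive. This is the argument of [8, Section 3.3].

**Recall 1** [1, Theorem 3.1.1] *A denoiser that is dominated by no other denoiser coincides almost everywhere with $S_\mu$ for some prior $\mu$.*

**Lemma 1** *If $S$ has bounded risk, there is a prior $\mu$ such that $R(u,S_\mu)\le R(u,S)$ for all $u$. Moreover, $p_a(u,S_\mu)=0$ for all $u$ and all unit vectors $a$.*

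*Proof* — Draw $u$ from a standard Gaussian law, and let $\mathcal H$ be the space of denoisers that are square integrable under the resulting law of $v$. The average risk of $T\in\mathcal H$ is a constant plus its squared distance to $\mathbb E[u|v]$. The set

$$\{T\in\mathcal H:\ R(\cdot,T)\le R(\cdot,S)\}$$

is convex, contains $S$, and is closed by Fatou's lemma. Its point nearest to $\mathbb E[u|v]$ is unique, hence cannot be dominated. By Recall 1, this point is some $S_\mu$.

If $\mu$ were carried by an affine hyperplane, $S_\mu$ would take its values there and have unbounded risk. So the posterior covariance is positive definite, and $t\mapsto\langle a,S_\mu(w+ta)\rangle$ is strictly increasing for every $w$. Fubini's theorem gives $p_a=0$. □

### 2.2 How often ROF staircases

The next result is a quantitative form of the stability of flat zones [10], uniform in the image size.

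**Proposition 1** *If both forward neighbors of $\mathbf x$ lie in $\Omega$, then for every image $u$,*

$$\mathbb P_u\big(DS_{\rm ROF}(v)(\mathbf x)=0\big)\ge\frac{\kappa^2}{5}\exp\Big(-12\kappa^2-\frac{|Du(\mathbf x)|^2}{\sigma^2}\Big).$$

*Proof* — Write $D_{\mathbf x}u=Du(\mathbf x)$, and let $E$ be the range of $D_{\mathbf x}^T$. It is a plane of images supported on three pixels, and $D_{\mathbf x}D_{\mathbf x}^T$ has eigenvalues 1 and 3. Let $J=\frac\lambda2TV$ and $J_0=J-\frac\lambda2|D_{\mathbf x}\cdot|$, which is convex.

Condition on $w=P_{E^\perp}v$, and let $\hat u$ minimize $\frac12\|\cdot-w\|^2+J_0$ on $E^\perp$. There exists $q\in\partial J_0(\hat u)$ with $w-\hat u=q-P_Eq$. Suppose that

$$P_Ev=P_Eq+\tfrac\lambda2D_{\mathbf x}^Tz\qquad\text{for some }z\text{ in the Euclidean unit disc}. \tag{4}$$

Since $D_{\mathbf x}\hat u=0$, we have $v-\hat u=q+\frac\lambda2D_{\mathbf x}^Tz\in\partial J(\hat u)$ for both schemes. Hence $S_{\rm ROF}(v)=\hat u$, whose gradient vanishes at $\mathbf x$.

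Condition (4) defines an ellipse of area $\pi\sqrt3\lambda^2/4$ in $E$. Its points are of the form $P_E(v-\hat u)$ with $v-\hat u\in K$, so their norm is at most $2\sqrt3\lambda$ by (3). Also $\|P_Eu\|\le|Du(\mathbf x)|$. On the ellipse, the density of $P_Ev$ is therefore at least $\frac1{2\pi}\exp(-12\lambda^2-|Du(\mathbf x)|^2)$. We conclude because $P_Ev$ is independent of $w$ and $\sqrt3/8\ge1/5$. □

## 3 Improving a denoiser that staircases

### 3.1 A one-dimensional correction

Let $\varphi$ be the standard normal density, and let $\mathbb E_\theta$ denote expectation for $t\sim\mathcal N(\theta,1)$. Given $\Lambda\ge1$, set

$$\varepsilon=e^{-160\Lambda^2},\qquad I_1=[2\Lambda,2\Lambda+1],\qquad I_2=[4\Lambda,4\Lambda+1],\qquad I_3=-I_2.$$

Consider a measurable estimator $f(t)$ of $\theta$ and a measurable weight $\chi:\mathbb R\to[0,1]$. One should think of $\chi$ as the indicator of $\{f=0\}$. For $l=1,2,3$, let $b_l\le2$ be a probability density that vanishes outside $I_l$. We assume:

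**(H1)** $|f(t)-t|\le\Lambda$ wherever $\chi+b_1+b_2+b_3>0$.

**(H2)** The mass $m=\int\chi\varphi$ is positive, and $|f|\le\varepsilon m/3$ wherever $\chi>0$.

Define

$$\bar t=\frac1m\int t\chi\varphi\,dt,\qquad s=\int(t-\bar t)^2\chi\varphi\,dt,\qquad b=-b_1+\frac{b_2-b_3}{24},$$

and the correction

$$g(t)=\varepsilon\,\chi(t)\,(t-\bar t)+4\varepsilon^2s\,\frac{b(t)}{\varphi(t)}. \tag{5}$$

The first term puts a little of the data back into the flat zone. Because it is centered at $\bar t$, its first-order effect is favorable for every $\theta\ne0$. It is a local, centered version of the TV-barycenter of [8, Section 4.4], which moves the ROF result towards the noisy image. The term $-b_1$ pays for the second-order loss near $\theta=0$, and the two outer terms protect large values of $|\theta|$.

**Lemma 2** *Under (H1) and (H2), $g$ vanishes outside $[-5\Lambda,5\Lambda]$ and $|g|\le1$. For every $\theta\in\mathbb R$,*

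$$\mathbb E_\theta\big[2(\theta-f)g-g^2\big]\ \ge\ \tfrac12\varepsilon^2m^3e^{-\theta^2/2}\ \ge\ e^{-330\Lambda^2}(\mathbb E_\theta\chi)^3. \tag{6}$$

The left-hand side is the decrease in risk when $f$ is replaced by $f+g$. The proof is in Appendix A.1.

### 3.2 The cubic law

In this subsection $\Omega$ may be any finite set. Let $\mathcal A$ be a finite family of unit vectors such that

$$\Big\|\sum_{a\in\mathcal A}c_aa\Big\|^2\le B\sum_{a\in\mathcal A}c_a^2\qquad\text{for all real }(c_a). \tag{7}$$

For the edge vectors of a grid, one can take $B=4$. Let $S$ be a denoiser with finite risk whose method noise satisfies, for some $\Lambda\ge1$,

$$\forall v,\ \forall a\in\mathcal A,\qquad|\langle a,v-S(v)\rangle|\le\Lambda\sigma. \tag{8}$$

**Definition 2 (Corrected denoiser)** *Measure gray levels in units of $\sigma$. For $a\in\mathcal A$, write $v=w+ta$ with $w\perp a$. Let $g_a(v)$ be the value at $t$ of (5), computed with*

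$$f(\cdot)=\langle a,S(w+\cdot\,a)\rangle,\qquad\chi=\mathbb 1_{\{f=0\}},$$

*and with $b_l$ the symmetric triangular density on $I_l$. Set $g_a(v)=0$ if $m=0$. Given weights $\rho\in[\frac12,1]^{\mathcal A}$, put*

$$S^+(v)=S(v)+\frac1B\sum_{a\in\mathcal A}\rho_a\,g_a(v)\,a. \tag{9}$$

**Theorem 1 (The cost of staircasing)** *Under (7) and (8), for every choice of weights and every image $u$,*

$$R(u,S^+)\le R(u,S)-\frac{\sigma^2e^{-330\Lambda^2}}{2B}\sum_{a\in\mathcal A}p_a(u,S)^3. \tag{10}$$

*Moreover, for Lebesgue-almost every $\rho$, we have $p_a(u,S^+)=0$ for all $a\in\mathcal A$ and all $u$.*

*Proof* — By (7) and $\rho_a^2\le\rho_a$,

$$\|S-u\|^2-\|S^+-u\|^2\ge\frac1B\sum_a\rho_a\big[2\langle a,u-S\rangle g_a-g_a^2\big]. \tag{11}$$

Fix $a$. The variable $t=\langle a,v\rangle$ has law $\mathcal N(\theta,1)$ with $\theta=\langle a,u\rangle$, and is independent of $w$. Given $w$, Lemma 2 shows that the bracket has conditional mean at least $e^{-330\Lambda^2}(\mathbb E_\theta\chi)^3$. This also holds when $m=0$. The average of $\mathbb E_\theta\chi$ over $w$ is $p_a(u,S)$, so Jensen's inequality gives (10).

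By Fubini's theorem, almost every $v$ with $\langle a,S(v)\rangle=0$ satisfies $m>0$ and $t\ne\bar t$. At such a point $|t|\le\Lambda$, so $g_a(v)=\varepsilon(t-\bar t)\ne0$. Hence, for almost every $v$, the affine function $\rho\mapsto\langle a,S^+(v)\rangle$ is not identically zero. Applying Fubini's theorem again, for almost every $\rho$ the set $\{v:\langle a,S^+(v)\rangle=0\}$ is negligible. □

No convexity or continuity is required of $S$. The form of the bound cannot be improved.

**Proposition 2 (Sharpness)** *Whatever estimator is used in place of $S^+$, the exponent 3 in (10) cannot be lowered, even with another positive constant depending on $\Lambda$ and $B$. The factor $e^{-330\Lambda^2}$ cannot be replaced by $e^{-o(\Lambda^2)}$.*

*Proof* — Take one pixel, $a=1$, and $S(t)=t\,\mathbb 1_{\{|t|>r\}}$. Then

$$R(\theta,S)-1=\int_{-r}^r(2\theta t-t^2)\varphi(t-\theta)\,dt,$$

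which is integrable in $\theta$, with integral $2r^3/3$. Suppose that $R(\cdot,T)\le R(\cdot,S)$. The Bayes risk of the prior $\mathcal N(0,k)$ is $k/(k+1)$, so

$$\int\big(R(\theta,S)-R(\theta,T)\big)e^{-\theta^2/2k}d\theta\le\int\big(R(\theta,S)-1\big)e^{-\theta^2/2k}d\theta+\frac{\sqrt{2\pi k}}{k+1}.$$

Letting $k\to\infty$, the gain of $T$ has integral at most $2r^3/3$. For $r\le1$ we may take $\Lambda=1$, and $p_a(\theta,S)\ge2r\varphi(2)$ on $[-1,1]$. Letting $r\to0$ proves the first claim.

For $r=\Lambda$, we have $p_a(0,S)\ge1/2$, whereas $R(0,S)=O(\Lambda e^{-\Lambda^2/2})$. This proves the second claim. □

Some assumption on $S$ is needed, since the denoiser $S=0$ is always flat and cannot be dominated. Bounded risk in each direction is enough, at the price of a weaker dependence on $p_a$.

**Proposition 3** *Replace (8) by the assumption that $\mathbb E_u\langle a,S(v)-u\rangle^2\le r^2\sigma^2$ for some $r\ge0$, all $u$ and all $a\in\mathcal A$. Then an explicit denoiser $\tilde S$ satisfies, for every $u$,*

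$$R(u,\tilde S)\le R(u,S)-\frac{\sigma^2}B\sum_{a\in\mathcal A}\exp\Big(-\frac{C(1+r)^2}{p_a(u,S)}\Big),$$

*where $C$ is an absolute constant and the terms with $p_a=0$ are zero.*

The proof is in Appendix A.2.

### 3.3 Application to ROF

**Theorem 2 (Uniform improvement of ROF)** *There is a constant $c(\kappa)>0$, depending only on $\kappa$, such that the correction $S^+$ of $S_{\rm ROF}$ along the edge vectors, with $B=4$ and $\Lambda=1+3\kappa$, satisfies*

$$\forall u\in\mathbb R^\Omega,\qquad R(u,S^+)\le R(u,S_{\rm ROF})-c(\kappa)\,e^{-192\tau(u)^2}\sigma^2n. \tag{12}$$

*For almost every choice of weights, $S^+$ almost surely gives distinct values to neighboring pixels. There is also a prior $\mu$ such that $S_\mu$ satisfies (12) and almost surely gives distinct values to all pixels.*

*Proof* — By (2) and (3), condition (8) holds, since $2\sqrt2\,\kappa\le\Lambda$. At least $n/4$ pixels have both forward neighbors in $\Omega$, and at most $n/8$ pixels satisfy $|Du(\mathbf x)|>8\tau(u)$. By Proposition 1, at least $n/8$ horizontal edge vectors satisfy

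$$p_a(u,S_{\rm ROF})\ge\tfrac15\kappa^2e^{-12\kappa^2-64\tau(u)^2}.$$

Theorem 1 gives the claims about $S^+$, with $c(\kappa)=\kappa^6e^{-330\Lambda^2-36\kappa^2}/8000$. The risk of ROF is bounded because its method noise is bounded. We can therefore apply Lemma 1 to $S^+$. □

The bound (12) holds in particular for constant and piecewise constant images. Its constant is tiny, but the gain is proportional to $n$. On large grids, it can pay for the rare failures of a test that switches to another denoiser. Below, $R_{\sigma'}$ denotes the risk at noise level $\sigma'$.

**Theorem 3 (Matching a competitor without losing to ROF)** *Let $M>0$ and $0<\alpha\le1$. There exist $n_0=n_0(\kappa,\alpha,M)$ and $\sigma'\in(\sigma,(1+\alpha)\sigma)$, with $\sigma'/\sigma$ depending only on $\kappa$ and $\alpha$, such that the following holds. For $n\ge n_0$ and every denoiser $T$, there is a prior $\mu$ with*

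$$R(u,S_\mu)<R(u,S_{\rm ROF})\qquad\text{for all }u,$$

$$R(u,S_\mu)\le R_{\sigma'}(u,T)+\alpha\sigma^2n\qquad\text{whenever }\tau(u)\le M.$$

The proof is in Appendix A.3. The competitor $T$ is only assumed to be measurable.

## 4 Non-expansive denoisers cannot improve on ROF

### 4.1 Rigidity

The next two theorems hold for any seminorm, such as the $\ell^1$ norm, a group norm or the nuclear norm.

**Theorem 4 (Rigidity)** *Let $J$ be a seminorm, $T$ a non-expansive denoiser and $\gamma\ge0$. If*

$$\forall u\in\mathbb R^\Omega,\qquad R(u,T)\le R(u,S_J)+\gamma\sigma^2n, \tag{13}$$

*then on pure noise,*

$$\mathbb E\|T(\xi)-S_J(\xi)\|^2\le(\gamma+2\sqrt\gamma)\,\sigma^2n. \tag{14}$$

*In particular, if $\gamma=0$ then $T=S_J$.*

The idea is that high-contrast images force the method noise of $T$ to stay near $K$. Among denoisers whose method noise lies in $K$, the best one on the zero image is $S_J$.

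*Proof* — Let $N=I-T$. Since $T$ is non-expansive, $N$ is monotone:

$$\langle N(v)-N(v'),v-v'\rangle\ge0. \tag{15}$$

We also have $\|N(u)\|\le\|T(u+\xi)-u\|+\|\xi\|$. The risk of $T$ is bounded by (13), so $N$ is bounded. Set $d=\sup_v\operatorname{dist}(N(v),K)$. We claim that $d^2\le\gamma n$.

Assume $d>0$, and choose $y_0$ in the closure of the range of $N$ with $\operatorname{dist}(y_0,K)=d$. Define

$$e=\frac{y_0-P_Ky_0}{d},\qquad h=\max_{q\in K}\langle q,e\rangle\ge0,\qquad F=\{q\in K:\langle q,e\rangle=h\}.$$

Then $\langle y_0,e\rangle=h+d$. We compare the two risks at the images $te$, as $t\to+\infty$.

For $q\in F$ and $t\ge0$, we have $P_K(te+q)=q$, that is, $S_J(te+q)=te$. Non-expansiveness gives $\|S_J(te+\xi)-te\|\le\|\xi-q\|$. Hence

$$R(te,S_J)\le\mathbb E\operatorname{dist}(\xi,F)^2. \tag{16}$$

Now fix $\xi$, and let $y$ be a cluster point of $N(te+\xi)$ as $t\to+\infty$. Apply (15) with $v=te+\xi$ and divide by $t$. In the limit, $\langle y-N(v'),e\rangle\ge0$ for all $v'$, so $\langle y,e\rangle\ge h+d$. On the other hand, $y=q+z$ with $q\in K$ and $\|z\|\le d$. This forces $q\in F$ and $z=de$, so $y\in F+de$.

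The error of $T$ at the image $te$ is $\xi-N(te+\xi)$. Fatou's lemma gives

$$\liminf_{t\to+\infty}R(te,T)\ge\mathbb E\operatorname{dist}(\xi,F+de)^2=\mathbb E\operatorname{dist}(\xi,F)^2+2dh+d^2.$$

The equality holds because $F$ lies in the hyperplane $\langle\cdot,e\rangle=h$ and $\xi$ is centered. With (13) and (16), this proves the claim.

We turn to the zero image. The characterization of the projection gives $\langle S_J(\xi),P_K\xi-q\rangle\ge0$ for all $q\in K$. Since $T(\xi)-S_J(\xi)=P_K\xi-N(\xi)$, and $N(\xi)$ is within distance $d$ of $K$,

$$\|T(\xi)\|^2-\|S_J(\xi)\|^2\ge\|T(\xi)-S_J(\xi)\|^2-2d\,\|S_J(\xi)\|.$$

Take expectations, and use (13) at $u=0$ together with $\|S_J(\xi)\|\le\|\xi\|$. This gives (14). When $\gamma=0$, the continuous maps $T$ and $S_J$ agree almost everywhere, hence everywhere. □

**Theorem 5 (The Lipschitz threshold)** *Let $J$ be a nonzero seminorm. An $L$-Lipschitz denoiser dominating $S_J$ exists if and only if $L>1$. In that case it can be chosen strictly better on every image.*

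*Proof* — Theorem 4 excludes $L\le1$. Let $L>1$, let $E$ be the linear span of $K$, and let $a\in E$ be a unit vector. Condition (8) holds for some $\Lambda$, because $K$ is bounded. Define $w$, $f$ and the $b_l$ as in Definition 2.

The set $K$ is a neighborhood of $0$ in $E$, and $\langle a,S_J(v)\rangle=0$ whenever $P_Ev\in K$. For $\eta>0$ small enough, we therefore have $\int_{\{f=0\}}\varphi\ge6\eta/\varepsilon$ for all $w$ near $0$. Use (5) with the weight $\chi=(1-|f|/\eta)_+$, and introduce the cutoff

$$\psi(w)=\min\Big\{1,\Big(\frac{\varepsilon m}{3\eta}-1\Big)_+\Big\}.$$

Then (H1) and (H2) hold wherever $\psi>0$, and $\psi=1$ for $w$ near $0$. We set $\psi g=0$ where $\psi=0$.

The weight $\chi$ is Lipschitz in $v$ and vanishes for $|t|>\Lambda+\eta$. Thus $m$ is Lipschitz in $w$, and $\psi g$ has a bounded local Lipschitz constant on the open set $\{m>2\eta/\varepsilon\}$. It vanishes on the open set $\{m<3\eta/\varepsilon\}$, so it is globally Lipschitz.

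For $\rho\in(0,1]$ small enough, $S_J+\rho\psi g\,a$ is $L$-Lipschitz. By Lemma 2, its gain at $u$ is at least $\frac12\rho\varepsilon^2e^{-\langle a,u\rangle^2/2}\,\mathbb E_u[\psi m^3]$, which is positive. □

### 4.2 Log-concave priors

By Theorem 4, the priors of Theorems 2 and 3 are not log-concave. In fact, log-concave priors fail by a fixed amount per pixel.

**Theorem 6** *There is $c'(\kappa)>0$, depending only on $\kappa$, with the following property. If $S_\mu$ is non-expansive, in particular if $\mu$ is log-concave, then some image $u$ satisfies*

$$R(u,S_\mu)\ge R(u,S_{\rm ROF})+c'(\kappa)\,\sigma^2n.$$

*Proof* — We first show that $S_\mu$ is far from ROF on pure noise. Let $\Lambda=1+3\kappa$, and fix an edge vector $a$ and $w\perp a$. Let $f$, $m$, $g$ be associated with ROF as in Definition 2, and set $f_\mu(t)=\langle a,S_\mu(w+ta)\rangle$. We claim that

$$\int(f_\mu-f)^2\varphi\,dt\ge\tfrac12e^{-353\Lambda^2}m^3. \tag{17}$$

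We may assume $m>0$. Let $\nu$ be the posterior law of $\theta=\langle a,u\rangle$ given the data $w$, and let $G(t)=\int e^{\theta t}\nu(d\theta)$. Then $G$ is finite, $G(0)=1$ and $G'=f_\mu G$. Multiply the first inequality of (6) by $e^{\theta^2/2}$ and integrate with respect to $\nu$. Since $2(f_\mu-f)g-g^2\le(f_\mu-f)^2$, we obtain

$$\int_{-5\Lambda}^{5\Lambda}(f_\mu-f)^2G\varphi\,dt\ge\tfrac12\varepsilon^2m^3.$$

The function $f_\mu$ is 1-Lipschitz. If $|f_\mu(0)|\le4\Lambda$, then $\log G\le33\Lambda^2$ on $[-5\Lambda,5\Lambda]$, and (17) follows. Otherwise $|f_\mu|\ge3\Lambda$ and $|f|\le2\Lambda$ on $[-1,1]$, so the left side of (17) exceeds $1/2$. The claim is proved.

Now average (17) over $w$ under pure noise, and use $\mathbb E\,m^3\ge p_a(0,S_{\rm ROF})^3$. Then sum over the edges, using Proposition 1 and $\sum_a\langle a,z\rangle^2\le4\|z\|^2$. This gives

$$\mathbb E\|S_\mu(\xi)-S_{\rm ROF}(\xi)\|^2\ge c_1n$$

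for some $c_1=c_1(\kappa)\in(0,1]$. Thus (14) fails for $\gamma=(c_1/4)^2$, and so does (13). □

## 5 Conclusion

Staircasing has a cost in mean square error that does not depend on any model of images. It can be removed from ROF with a gain on every image, and a posterior expectation can achieve this gain. No non-expansive denoiser can, so the prior has to be taken outside the log-concave class.

The results have clear limits. The constants $c$ and $c'$ are far too small, and $n_0$ far too large, for practical use. The correction (9) is explicit but requires evaluating ROF along one line per edge, and the priors are obtained by an existence argument. The images that witness Theorem 6 may have very high contrast. It would be interesting to find an explicit dominating prior, to determine the best gain in (12) for usual values of $\lambda/\sigma$, and to treat deblurring and inpainting.

## A Appendix

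### A.1 Proof of Lemma 2

By (H1) and (H2), $\chi$ vanishes outside $(-2\Lambda,2\Lambda)$, so the two terms of (5) have disjoint supports. The function $\chi\varphi$ has mass $m$ and is bounded by $(2\pi)^{-1/2}$. Comparison with a uniform density centered at $\bar t$ gives $s\ge2\pi m^3/12$. Also $s\le\int t^2\varphi$, so

$$m^3/2\le s\le1. \tag{18}$$

Where $b\ne0$, we have $|t|\le5\Lambda$, $|f|\le6\Lambda$ and $|b|\le2$. The assertions on the support and size of $g$ follow. Set

$$\Gamma(\theta)=\int\big[2(\theta-f)g-g^2\big]e^{\theta t}\varphi\,dt.$$

The left side of (6) equals $e^{-\theta^2/2}\Gamma(\theta)$. By (18), the first inequality of (6) follows once we show that $\Gamma\ge\varepsilon^2s$.

*Contribution of the flat zone.* Since $\int\chi(t-\bar t)\varphi=0$, the mean value theorem gives

$$\theta\int\chi(t-\bar t)e^{\theta t}\varphi=\int\chi\,\theta(t-\bar t)\big(e^{\theta t}-e^{\theta\bar t}\big)\varphi\ge\theta^2e^{-2\Lambda|\theta|}s.$$

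By (H2), the Cauchy-Schwarz inequality and (18),

$$2\varepsilon\int|f|\,\chi\,|t-\bar t|\,e^{\theta t}\varphi\le\tfrac23\varepsilon^2m\sqrt{ms}\;e^{2\Lambda|\theta|}\le\varepsilon^2s\,e^{2\Lambda|\theta|}.$$

The square of the first term of $g$ also costs at most $\varepsilon^2s\,e^{2\Lambda|\theta|}$.

*Contribution of the windows.* Let

$$A(\theta)=\int(\theta-f)\,b\,e^{\theta t}dt,\qquad Q(\theta)=\int|b|\,e^{\theta t}dt.$$

The second term of $g$ contributes $8\varepsilon^2sA(\theta)$ at first order. Its square costs at most $32\varepsilon^4sQ/\varphi(5\Lambda)\le\varepsilon^4s\,e^{17\Lambda^2}Q$. Altogether,

$$\frac{\Gamma(\theta)}{\varepsilon^2s}\ge\frac2\varepsilon\theta^2e^{-2\Lambda|\theta|}-2e^{2\Lambda|\theta|}+8A(\theta)-e^{-303\Lambda^2}Q(\theta). \tag{19}$$

*Case $|\theta|\le12\Lambda$.* Since $f\ge\Lambda$ where $b_1>0$, we have $A(0)\ge\Lambda-12\Lambda/24\ge1/2$. On this range,

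$$|A'(\theta)|\le\tfrac{13}{12}(1+90\Lambda^2)e^{60\Lambda^2}\le e^{65\Lambda^2},\qquad e^{2\Lambda|\theta|}\le1+e^{65\Lambda^2}|\theta|,$$

and $e^{-303\Lambda^2}Q\le1/2$. The right side of (19) is therefore at least

$$2e^{136\Lambda^2}\theta^2-10e^{65\Lambda^2}|\theta|+\tfrac32\ \ge\ \tfrac32-\tfrac{25}2e^{-6\Lambda^2}\ \ge\ 1.$$

*Case $|\theta|>12\Lambda$.* Let $l=2$ if $\theta>0$ and $l=3$ otherwise, and put $\beta=\int b_le^{\theta t}dt\ge e^{4\Lambda|\theta|}$. On $I_l$ we have $(\theta-f)b\ge|\theta|b_l/48$. On the two other windows, wherever $b\ne0$,

$$|\theta-f|\le\tfrac32|\theta|,\qquad e^{\theta t}\le e^{3\Lambda|\theta|}\le e^{-12}\beta.$$

It follows that

$$A(\theta)\ge|\theta|\beta\big(\tfrac1{48}-2e^{-12}\big)\ge\beta/5,\qquad Q(\theta)\le\beta,\qquad e^{2\Lambda|\theta|}\le e^{-24}\beta.$$

The right side of (19) is at least $\beta\ge1$. This proves the first inequality of (6).

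Finally, $\mathbb E_\theta\chi\le m\,e^{2\Lambda|\theta|-\theta^2/2}$ and $6\Lambda|\theta|-\theta^2\le9\Lambda^2$. Hence $(\mathbb E_\theta\chi)^3\le m^3e^{9\Lambda^2}e^{-\theta^2/2}$, which gives the second inequality. □

### A.2 Proof of Proposition 3

Fix $a$ and $\Lambda\ge1$. On each line $w+\mathbb Ra$, define $f$ as in Definition 2, and let $W=\{t:|f(t)-t|\le\Lambda\}$. Call the line *good* if each set $W\cap I_l$ has measure at least $1/2$. On good lines, use (5) with $b_l$ the uniform density on $W\cap I_l$ and $\chi$ the indicator of $W\cap\{f=0\}$. On the other lines, or if $m=0$, use no correction. Call the result $g_a^\Lambda$.

For every image, $\mathbb E(f(t)-t)^2\le(1+r)^2$. Thus $\mathbb P(t\notin W)\le\delta$, where $\delta=(1+r)^2/\Lambda^2$. Apply this to the image that has the same component as $u$ in $a^\perp$, and whose component along $a$ is the midpoint of $I_l$. The law of $w$ is unchanged, and $\varphi(1/2)\ge1/3$, so the mean measure of $I_l\setminus W$ is at most $3\delta$. By Markov's inequality, the line fails to be good with probability at most $18\delta$.

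Write $p=p_a(u,S)$. Lemma 2 and Jensen's inequality give

$$\mathbb E_u\big[2\langle a,u-S\rangle g_a^\Lambda-(g_a^\Lambda)^2\big]\ge e^{-330\Lambda^2}(p-19\delta)_+^3. \tag{20}$$

Set $g_a=\sum_{i\ge1}2^{-i}g_a^{2^i}$ and $\tilde S=S+B^{-1}\sum_ag_aa$. The bracket in (20) is concave in the correction, and every $i$ contributes a non-negative amount.

If $p>0$, keep only the smallest $\Lambda=2^i$ such that $\Lambda^2\ge38(1+r)^2/p$. It satisfies $\Lambda^2\le152(1+r)^2/p$, and contributes at least

$$\Lambda^{-1}e^{-330\Lambda^2}(p/2)^3\ge e^{-C(1+r)^2/p}.$$

We conclude by (11) with $\rho_a=1$. □

### A.3 Proof of Theorem 3

Write $S=S_{\rm ROF}$, $\ell=2\kappa+3$, $\delta=\alpha/5$ and $h=\delta/(6\ell)$. Below, $C$, $c_2$ and $c_3$ are positive constants depending only on $\kappa,\alpha,M$.

Let $S^h=S+h(S^+-S)$. There are at most $2n$ edges, so (7) and $|g_a|\le1$ give $\|S^h-S\|\le h\sqrt n$. By convexity and Theorem 2,

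$$R(u,S^h)\le R(u,S)-h\,c(\kappa)e^{-192\tau(u)^2}n. \tag{21}$$

We split the observation in two, as is usual in aggregation [9]. Let $z$ be an independent standard Gaussian image. The images $v_1=v+hz$ and $v_2=v-z/h$ are independent, and $v_1$ has noise level $\sigma'=\sqrt{1+h^2}$. Set $Y_0=S(v_1)$ and $Y_1=T(v_1)$. We *switch* if the following three conditions hold:

1. $TV(v)\le(M+8)n$;
2. $\|Y_1-Y_0\|\le2\ell\sqrt n$;
3. $\|v_2-Y_0\|^2-\|v_2-Y_1\|^2\ge2\delta n$.

Let $Y=Y_1$ if we switch, and $Y=S^h(v)$ otherwise. The left side of condition 3 equals

$$\|Y_0-u\|^2-\|Y_1-u\|^2+X,\qquad X=2\langle v_2-u,Y_1-Y_0\rangle.$$

Let $\mathcal B$ be the event that $\|\xi\|>2\sqrt n$, or $\|z\|>2\sqrt n$, or condition 2 holds and $|X|>\delta n$. Given $v_1$, the variable $X$ is centered Gaussian, with variance at most $Cn$ under condition 2. Thus $\mathbb P(\mathcal B)\le4e^{-c_2n}$.

We always have $\|Y-u\|\le3\ell\sqrt n+\|\xi\|+\|z\|$. By the Cauchy-Schwarz inequality, every event $\mathcal E$ satisfies

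$$\mathbb E\big[\|Y-u\|^2\mathbb 1_{\mathcal E}\big]\le Cn\sqrt{\mathbb P(\mathcal E)}. \tag{22}$$

Outside $\mathcal B$, both $Y_0$ and $S^h(v)$ are within $\ell\sqrt n$ of $u$, and they are within $3h\sqrt n$ of each other. Their squared errors therefore differ by at most $\delta n$.

*Comparison with $T$.* Let $\tau(u)\le M$. Since $TV(\xi)\le4\sqrt n\|\xi\|$, condition 1 holds outside $\mathcal B$. Still outside $\mathcal B$, there are three cases.

- If condition 2 fails, then $\|Y_1-u\|\ge\ell\sqrt n\ge\|Y-u\|$.
- If only condition 3 fails, then $\|Y-u\|^2\le\|Y_1-u\|^2+4\delta n$.
- If we switch, then $Y=Y_1$.

With (22), we get $\mathbb E\|Y-u\|^2\le R_{\sigma'}(u,T)+\alpha n$ for large $n$.

*Comparison with ROF.* Let $u$ be arbitrary, and write $\tau=\tau(u)$. If we switch outside $\mathcal B$, then

$$\|Y_1-u\|^2\le\|Y_0-u\|^2-\delta n\le\|S^h(v)-u\|^2.$$

So $Y$ can be worse than $S^h(v)$ only on the event $\mathcal E=\mathcal B\cap\{\text{switch}\}$.

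If $\tau\ge2M+32$, condition 1 implies $\|\xi\|\ge\tau\sqrt n/8$, which has probability at most $e^{-n\tau^2/512}$. For smaller $\tau$ we use the bound on $\mathbb P(\mathcal B)$. In all cases $\mathbb P(\mathcal E)\le4e^{-2c_3n(1+\tau^2)}$. By (21) and (22),

$$\mathbb E\|Y-u\|^2\le R(u,S)-h\,c(\kappa)e^{-192\tau^2}n+Cn\,e^{-c_3n(1+\tau^2)}.$$

For $n\ge n_0$, the right side is smaller than $R(u,S)$ for every value of $\tau$.

By Jensen's inequality, the denoiser $v\mapsto\mathbb E[Y|v]$ satisfies both comparisons. Lemma 1 replaces it by a posterior expectation. □
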